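# Complete problems in uniform learning: a proof by counting mind changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In uniform learning, a single machine has to learn many classes of recursive functions, each given by a description. Zilles characterised the description sets that are complete for this task in the sense of intrinsic complexity. Her proof rests on the characterisation of complete classes in non-uniform learning, due to Kinber, Papazian, Smith, and Wiehagen.

This paper gives a short proof from the definitions. On a dense class, identification by enumeration can be forced to change its mind one step at a time, so the number of its mind changes can store the final hypothesis of any other learner. The same argument yields the non-uniform theorem. With one further case it yields the characterisation for strong uniform learning, whose published wording needs a small correction.

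*Key words:* inductive inference, uniform learning, intrinsic complexity, mind changes

## 1 Introduction

A learner in Gold's model of inductive inference [4] reads the values of a recursive function and has to settle on a program for it. A *uniform* learner also receives a description of a class containing the function. Freivalds, Kinber, and Smith [3] proposed to compare learning problems by reductions, and Zilles [8] carried this approach, known as *intrinsic complexity*, over to uniform learning.

The complete problems are known in both settings. By Kinber et al. [6] and Jain et al. [5], a learnable class is complete iff it has a nonempty r. e. subclass without isolated points. The main theorem of Zilles [8, Theorem 22] says that a uniformly learnable description set is complete iff the classes it describes jointly contain such an r. e. class, with descriptions for its members computable in the limit. A companion theorem [8, Theorem 25] treats strong uniform learning.

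The proof of the main theorem in [8] first constructs particular complete sets. It then invokes the theorem of [5,6] and composes reductions. The difficult step is thus the construction of Kinber et al., which is reproduced in the proof of [8, Theorem 25]. It embeds one enumerated class into another, function by function. Each function is compared with all its predecessors and is assigned an unused index, and the assignment is later inverted in the limit.

No embedding is needed, because a reduction only has to transmit one number: the final hypothesis of a learner for the source problem. Below, this number is transmitted as follows.

- Fix a recursive sequence $u$ in which every number occurs infinitely often.
- A function on which identification by enumeration changes its mind $k$ times stands for the number $u(k)$.
- Whenever the segment built so far stands for the wrong number, force one more mind change.

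This is Lemma 4. Together with a routine time bound (Lemma 1), it proves the main theorem (Theorem 6). No result of [3,5,6,8] is assumed.

Several ingredients are old. Identification by enumeration and the forcing of mind changes go back to Gold [4]. Coding a learner's hypotheses into a target function is the idea behind the complete class of Freivalds et al. [3]. The continuity argument for necessity and the choice of descriptions in Theorem 6 follow Zilles [8], as does the use of descriptions to carry a hypothesis in Theorem 7. Trading a convergent sequence for a bounded counter is familiar in Weihrauch complexity, see Brattka, Gherardi, and Pauly [2, Theorem 11.7.13]. Brattka [1, Theorem 15] also codes a limit into a recursive function, by another method and relative to the halting problem. What appears to be new is the use of the number of mind changes as the code.

## 2 Preliminaries

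### 2.1 Notations

For recursion theory see Rogers [7]. The set of total recursive functions on $\mathbb N$ is denoted by $\mathcal R$. Functions are identified with their sequences of values, and $f[n]=(f(0),\dots,f(n))$. We write $f=_n g$ for $f[n]=g[n]$, and $\alpha\subseteq f$ if $\alpha$ is an initial segment of $f$. A sequence *converges* to $y$ if all its terms are defined and almost all equal $y$.

A *numbering* is a two-place partial-recursive function $\psi$. It enumerates the class $\mathcal P_\psi=\{\psi_i\mid i\in\mathbb N\}$, and it is *recursive* if it is total. An acceptable numbering $\tau$ is fixed throughout. A family $(d_i)_{i\in\mathbb N}$ of numbers is *limiting r. e.* if there is a recursive numbering $\bar d$ such that each $\bar d_i$ converges to $d_i$.

A class $C\subseteq\mathcal R$ is *dense* if for all $f\in C$ and $n\in\mathbb N$ there is some $g\in C$ with $g=_n f$ and $g\ne f$. By increasing $n$, one then obtains infinitely many such $g$.

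### 2.2 Learning in the limit

A *learner* is a partial-recursive function $M$ on initial segments. It *identifies* $C\subseteq \mathcal R$ with respect to a numbering $\psi$ if, for every $f\in C$, the sequence $(M(f[n]))_n$ converges to some $i$ with $\psi_i=f$. The identifiable classes form the collection *Ex*.

For a recursive numbering $\psi$, *identification by enumeration* is the learner
$$E(\alpha)=\min\{i\mid \alpha\subseteq\psi_i\}.$$
On each $f\in\mathcal P_\psi$ it converges to the least $\psi$-program for $f$, since every smaller index is eventually refuted.

The following folklore device lets us run a computation on an input that is known only in the limit.

**Lemma 1** *For each two-place partial-recursive function $A$ there is an algorithm $A^*$, transforming sequences into sequences, with the following property. If $\xi$ converges to $x$ and $(A(x,m))_m$ converges to $y$, then $A^*(\xi)$ converges to $y$.*

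*Proof.* Let $A^*(\xi)(n)=A(\xi(n),m)$ for the largest $m\le n$ such that this computation halts within $n$ steps. If there is no such $m$, let the value be $0$. Choose $N$ with $A(x,m)=y$ for all $m\ge N$. For all sufficiently large $n\geq N$, we have $\xi(n)=x$ and $A(x,N)$ halts within $n$ steps. The selected $m$ is then at least $N$. □

The construction is uniform in $A$. It applies unchanged if $A(x,m)$ may also read the segment $f[m]$ of a further input $f$.

## 3 Uniform learning in the limit

Fix an acceptable enumeration $(\varphi^d)_{d\in\mathbb N}$ of all numberings. The number $d$ is a *description* of the class $\mathcal R_d=\mathcal P_{\varphi^d}\cap\mathcal R$.

**Definition 2** (see [8]) *A set $D\subseteq\mathbb N$ belongs to UniEx if there is a partial-recursive $M$ such that, for each $d\in D$, the learner $M_d=M(d,\cdot)$ identifies $\mathcal R_d$ with respect to $\tau$. With $\varphi^d$ in place of $\tau$, this defines the collection resUniEx of strongly uniformly learnable sets.*

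Translation of programs gives $\mathit{resUniEx}\subseteq\mathit{UniEx}$.

## 4 Intrinsic complexity

A *recursive operator* maps partial functions to partial functions, subject to three conditions. It is monotone; each output value is already produced by a finite initial segment of the input; and its output on finite inputs can be enumerated effectively. A *recursive meta-operator* does the same for pairs of functions.

Every algorithm that reads its inputs in order and writes its outputs value by value defines such an operator. If it waits forever for an input value or for the end of a search, its output is simply finite. All operators constructed below are of this kind.

**Definition 3** (Freivalds et al. [3]) *Let $C',C\in Ex$. The class $C'$ is Ex-reducible to $C$ if there are recursive operators $\Theta,\Xi$ such that, for all $f\in C'$,*

1. *$\Theta(f)\in C$;*
2. *whenever $\sigma$ converges to a $\tau$-program for $\Theta(f)$, the sequence $\Xi(\sigma)$ converges to a $\tau$-program for $f$.*

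*The class $C$ is Ex-complete if every class in Ex is Ex-reducible to it.*

The next lemma takes the place of the embedding construction.

**Lemma 4** *Let $\psi$ be a recursive numbering such that $\mathcal P_\psi$ is dense. There are a recursive operator $\Gamma$ and a partial-recursive function $L$ with the following property. If $s$ converges to $y$, then $g=\Gamma(s)$ belongs to $\mathcal P_\psi$ and $(L(g[n]))_n$ converges to $y$.*

*Proof.* Let $E$ be identification by enumeration for $\psi$, and let
$$c(f[n])=\operatorname{card}\{m<n\mid E(f[m])\ne E(f[m+1])\}$$
count its mind changes. Let $u$ be the sequence $0,\;0,1,\;0,1,2,\;\dots$, and put $L(\alpha)=u(c(\alpha))$. These functions are defined on all initial segments of members of $\mathcal P_\psi$.

Let $\alpha$ be such a segment and let $i=E(\alpha)$. As $\alpha$ refutes all smaller indices, $E$ answers $i$ on every segment of $\psi_i$ that extends $\alpha$. This gives two effective ways of passing to a longer segment of a member of $\mathcal P_\psi$.

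- *Stay:* append the next value of $\psi_i$. This leaves $c$ unchanged.
- *Switch:* search for $j$ and $m$ such that $\alpha\subseteq\psi_j$ and $m$ is the first argument at which $\psi_j$ differs from $\psi_i$. Density makes the search halt. Extend $\alpha$ to $\psi_j[m]$. The learner $E$ keeps the answer $i$ until the last value refutes it, so $c$ increases by exactly one.

Put $\alpha_0=\psi_0[0]$. Obtain $\alpha_{n+1}$ from $\alpha_n$ by staying if $L(\alpha_n)=s(n)$, and by switching otherwise. Let $\Gamma(s)=g=\bigcup_n\alpha_n$.

Once $s$ has settled on $y$, the counter $c$ goes up by one in each step until $u(c)=y$. This must happen, since $y$ occurs infinitely often in $u$. From then on every step is a stay. Hence $(L(g[n]))_n$ converges to $y$, and $(E(g[n]))_n$ converges to some $i$. The latter implies $g[n]\subseteq\psi_i$ for almost all $n$, so $g=\psi_i$. □

## 5 Intrinsic complexity of uniform learning

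### 5.1 Definition

**Definition 5** (Zilles [8]) *Let $D',D\in UniEx$. The set $D'$ is UniEx-reducible to $D$ if there are a recursive meta-operator $\Theta$ and a recursive operator $\Xi$ as follows. Whenever $\delta'$ converges to some $d'\in D'$ and $f\in\mathcal R_{d'}$, the pair $(\delta,g)=\Theta(\delta',f)$ satisfies:*

1. *$\delta$ converges to some $d\in D$ with $g\in\mathcal R_d$;*
2. *if $\sigma$ converges to a $\tau$-program for $g$, then $\Xi(\sigma)$ converges to a $\tau$-program for $f$.*

*For $D',D\in resUniEx$, resUniEx-reducibility is defined by replacing the second condition with this one: if $\sigma$ converges to a $\varphi^d$-program for $g$, then $\Xi(d\sigma)$ converges to a $\varphi^{d'}$-program for $f$. Here $d\sigma$ is $\sigma$ prefixed by $d$.*

*In either model, a learnable set is complete if every learnable set is reducible to it.*

### 5.2 Characterisations of complete description sets

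We can now prove the main theorem.

**Theorem 6** (Zilles [8, Theorem 22]) *A set $D\in UniEx$ is UniEx-complete iff there exist a recursive numbering $\psi$ and a limiting r. e. family $(d_i)_{i\in\mathbb N}$ of elements of $D$ such that*

1. *$\psi_i\in\mathcal R_{d_i}$ for every $i$;*
2. *for all $i$ and $n$, infinitely many $j$ satisfy $\psi_j=_n\psi_i$ and $\psi_j\ne\psi_i$.*

*Proof. Necessity.* Let $\chi_i(x)$ be the coefficient of $2^x$ in the binary expansion of $i$, and choose $e$ with $\varphi^e=\chi$. Identification by enumeration shows that $\{e\}\in\mathit{resUniEx}\subseteq\mathit{UniEx}$. So $\{e\}$ is reducible to $D$, say by $\Theta$ and $\Xi$. Put
$$(\bar d_i,\psi_i)=\Theta(e^\infty,\chi_i).$$
Then $\bar d$ and $\psi$ are recursive numberings, and each $\bar d_i$ converges to some $d_i\in D$ with $\psi_i\in\mathcal R_{d_i}$. This is (1).

The functions $\psi_i$ are pairwise distinct. Indeed, if $\psi_i=\psi_j=\tau_p$, then $\Xi(p^\infty)$ converges to a program for both $\chi_i$ and $\chi_j$, so $i=j$. Moreover, $\Theta$ produces $\psi_i[n]$ from $e^\infty$ and some finite segment $\chi_i[m]$. Therefore $\psi_j=_n\psi_i$ for all $j\equiv i \pmod{2^{m+1}}$. This proves (2).

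*Sufficiency.* By (2), $\mathcal P_\psi$ is dense. Take $E,\Gamma,L$ as in Lemma 4, and let $\bar d$ witness that $(d_i)_{i\in\mathbb N}$ is limiting r. e. Let $D'\in\mathit{UniEx}$ be learned by $M$. On input $(\delta',f)$, compute
$$s=A^*(\delta'),\qquad\text{where } A(x,m)=M_x(f[m]). \tag{$*$}$$
Define $\Theta(\delta',f)=(\delta,g)$ by
$$g=\Gamma(s),\qquad \delta(n)=\bar d_{E(g[n])}(n),$$
and let $\Xi=B^*$, where $B(p,m)=L(\tau_p[m])$.

Suppose that $\delta'$ converges to $d'\in D'$ and that $f\in\mathcal R_{d'}$. By Lemma 1, $s$ converges to the final hypothesis $y$ of $M_{d'}$ on $f$, which is a program for $f$. By Lemma 4, $g\in\mathcal P_\psi$. So $E$ converges on $g$ to some $i$ with $\psi_i=g$. Hence $\delta$ converges to $d_i\in D$, and $g\in\mathcal R_{d_i}$.

If $\sigma$ converges to a $\tau$-program $p$ for $g$, then the values $B(p,m)=L(g[m])$ converge to $y$ by Lemma 4. By Lemma 1, so does $\Xi(\sigma)$. Thus $D'$ is *UniEx*-reducible to $D$. □

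In strong uniform learning, $\Xi$ also sees a description, so pairs of descriptions and functions take over the role of functions. The following is [8, Theorem 25], with its second condition worded so as to count pairs rather than indices. Remark 8 shows that this change is necessary.

**Theorem 7** *A set $D\in resUniEx$ is resUniEx-complete iff there exist a recursive numbering $\psi$ and a limiting r. e. family $(d_i)_{i\in\mathbb N}$ of elements of $D$ such that*

1. *$\psi_i\in\mathcal R_{d_i}$ for every $i$;*
2. *for all $i$ and $n$, the set $\{(d_j,\psi_j)\mid \psi_j=_n\psi_i\}$ is infinite.*

*If $D$ is complete, the pairs $(d_i,\psi_i)$ can moreover be chosen pairwise distinct.*

*Proof. Necessity.* Reduce $\{e\}$ to $D$ and define $\psi_i$ and $d_i$ as in Theorem 6. As before, (1) holds, and for all $i,n$ there are infinitely many $j$ with $\psi_j=_n\psi_i$. It remains to see that the pairs are distinct. If $(d_i,\psi_i)=(d_j,\psi_j)$, let $p$ be a $\varphi^{d_i}$-program for $\psi_i$. Then $\Xi(d_ip^\infty)$ converges to a $\chi$-program for both $\chi_i$ and $\chi_j$, so $i=j$.

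*Sufficiency.* Let $M$ witness $D'\in\mathit{resUniEx}$, let $\bar d$ be as before, and define $s$ by $(*)$. If $\delta'$ converges to $d'\in D'$ and $f\in\mathcal R_{d'}$, then $s$ converges to a $\varphi^{d'}$-program $y$ for $f$.

*Case 1: $\mathcal P_\psi$ is dense.* Use the reduction from Theorem 6, with $\Xi(d\sigma)=B_d^*(\sigma)$ for $B_d(p,m)=L(\varphi^d_p[m])$. The verification is unchanged.

*Case 2: $\mathcal P_\psi$ is not dense.* Choose $r\in\mathcal P_\psi$ and $n$ such that $\psi_j=_n r$ implies $\psi_j=r$. Then $J=\{j\mid\psi_j=r\}$ is decidable, and $\{d_j\mid j\in J\}$ is infinite by (2).

List the numbers $d_j$, $j\in J$, in order of increasing $j$, keeping only first occurrences. Call this infinite list $\ell$. In the same way, compute a finite list $\ell_t$ from the numbers $\bar d_j(t)$ with $j\in J$ and $j\le t$. Any initial segment of $\ell$ depends on only finitely many $d_j$, so it is an initial segment of $\ell_t$ for almost all $t$. Define $\Theta(\delta',f)=(\delta,r)$ and $\Xi$ by
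$$\delta(t)=\ell_t(s(t)),\qquad \Xi(d\sigma)(t)=\text{the position of $d$ in }\ell_t .$$
Positions are counted from $0$, and nonexistent values are replaced by $0$. Then $\delta$ converges to $d=\ell(y)\in D$, we have $r\in\mathcal R_d$ by (1), and $\Xi(d\sigma)$ converges to $y$. □

**Remark 8** The second condition printed in [8, Theorem 25] asks only for infinitely many *indices* $j$ with $\psi_j=_n\psi_i$ and $(d_j,\psi_j)\ne(d_i,\psi_i)$. By Theorem 7 this is necessary, and it is sufficient for families without repeated pairs.

With repetitions it is not sufficient. Choose $a,b$ with $\varphi^a_0=\varphi^b_1=0^\infty$, all other functions in these two numberings being nowhere defined. Then $a\neq b$ and $D=\{a,b\}\in\mathit{resUniEx}$. The printed conditions hold for $\psi_i=0^\infty$, $d_{2i}=a$, $d_{2i+1}=b$. But there are only two pairs $(d,f)$ with $d\in D$ and $f\in\mathcal R_d$, so $D$ is not complete by Theorem 7. The reading adopted here is evidently the intended one, since the proof in [8] passes to pairwise distinct pairs.

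The non-uniform theorem, on which the proof in [8] relies, is now a by-product.

**Corollary 9** (Kinber et al. [6], Jain et al. [5]) *A class $C\in Ex$ is Ex-complete iff it contains a dense class $\mathcal P_\psi$ for some recursive numbering $\psi$.*

*Proof.* Omit the descriptions from the proof of Theorem 6. For necessity, reduce $\mathcal P_\chi$ to $C$ and put $\psi_i=\Theta(\chi_i)$. For sufficiency, let $M$ identify the source class with respect to $\tau$, and take $\Theta(f)=\Gamma\bigl((M(f[n]))_n\bigr)$ and $\Xi=B^*$. □

The alternative form of the main theorem follows as in [8].

**Corollary 10** (Zilles [8, Corollary 24]) *Theorem 6 remains true if its second condition is replaced by "$\mathcal P_\psi$ is Ex-complete".*

*Proof.* Since $\mathcal P_\psi\in Ex$, the old condition implies the new one by Corollary 9. Conversely, if $\mathcal P_\psi$ is *Ex*-complete, it contains a dense class $\mathcal P_{\psi'}$ with $\psi'$ recursive. Then $\psi'$ and $d'_i=\lim_n\bar d_{E(\psi'_i[n])}(n)$ satisfy the conditions of Theorem 6, where $E$ is identification by enumeration for $\psi$. □

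## 6 Summary

The characterisation of *UniEx*-complete description sets has been derived from one property of dense r. e. classes: every initial segment can be extended so as to cause no further mind change, or exactly one. This makes the number of mind changes a counter in which a reduction can store a hypothesis.

The proof needs no intermediate complete sets, no transitivity of reductions, no removal of repetitions from numberings, and no embedding of one class into another. The same counter proves the non-uniform characterisation. It also covers strong uniform learning, except when the class has an isolated function. In that case the position of a description in a list stores the hypothesis.
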